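# Fast Approximate Clearing of Capped-Chain Barter Exchanges by Preventing Short Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchanges match patients through short cycles and through chains of at most $K$ transplants. Pricing chains exactly is NP-hard, because the walks found by shortest-path methods may contain loops. We determine what is gained by forbidding only the loops with at most $s$ edges. For the maximum-cardinality objective, any fixed cycle cap, and every $1\le s\le\sqrt K$, the resulting relaxation has integrality gap $\Theta(K/s)$. This yields a deterministic $O(K/s)$-approximation in time $2^{O(s)}\mathrm{poly}(n)$ on pools of size $n$. In particular, ratio $O(\sqrt K)$ is attainable in time $2^{O(\sqrt K)}\mathrm{poly}(n)$, and ratio $O(\sqrt K+K/\log n)$ in polynomial time. The trade-off is nearly optimal. Under the Exponential Time Hypothesis, when $K=s^d$ for a fixed integer $d\ge2$, no deterministic algorithm attains ratio $O(K/s)$ in time $2^{o(s/\log s)}\mathrm{poly}(n)$. The constants in our upper bounds are large. With arbitrary edge weights, the gap is $\Omega(K)$ for every $s$.

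## 1 Introduction

Many patients with kidney failure have a friend or relative who is willing to donate but is medically incompatible. *Kidney exchange* lets such pairs trade donors (Roth, Sönmez, and Ünver 2004). Trades take place in short cycles, or in chains started by an altruist who needs no kidney (Rees et al. 2009). A planned chain stops at its first failed transplant, so exchanges cap its length at some number $K$.

Branch-and-price solvers for this problem repeatedly search for a chain of positive price. Glorie, van de Klundert, and Wagelmans (2014) did this with the Bellman-Ford algorithm. Plaut, Dickerson, and Sandholm (2016a) showed that loops in the computed walks make that method incorrect, and added a check to prevent them. They later found that the repaired method also fails for chains, and that chain pricing is NP-complete (2016b). Permitting all loops gives a compact but weaker formulation (Dickerson et al. 2016).

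In this paper, we ask how much loop prevention is needed for a given quality of solution. We study the maximum-cardinality objective with a fixed cycle cap, and obtain three results.

- **The value of loop prevention.** Forbidding loops of at most $s$ edges gives integrality gap $\Theta(K/s)$, for every $s\le\sqrt K$ (Theorem 1).
- **An algorithm.** For such $s$, ratio $O(K/s)$ is attainable in time $2^{O(s)}\mathrm{poly}(n)$ (Theorem 3). This is the time that color coding takes to find a *single* chain of length $s$.
- **Near-optimality.** Under the Exponential Time Hypothesis (ETH), for $K=s^d$ with fixed $d\ge 2$, the exponent of this running time is optimal up to a factor $O(\log s)$ (Theorem 5).

The published guarantees that we know of are linear in $K$, and the algorithms behind them enumerate or search over chains of full length. Our main technical contribution is a rounding theorem for walks that are free of loops only locally (Theorem 4). The lower bound on running time adapts a construction of Björklund, Husfeldt, and Khanna (2004).

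## 2 Preliminaries

A *compatibility graph* is a directed graph $G=(V,E)$ on $n$ vertices, without self-loops. Its vertices are split into patient-donor pairs $P$ and altruists $A$. No edge enters an altruist. A *chain* is a simple path that starts at an altruist. The *length* $|c|$ of a chain or cycle $c$ is its number of edges, which is its number of transplants.

A *matching* is a vertex-disjoint collection of cycles of length at most $L$ and chains of length at most $K$. The *clearing problem* asks for a matching of maximum total length, and OPT denotes that maximum. Edges have unit weight unless we say otherwise. The cycle cap $L$ is a fixed constant, while $K$ is part of the input.

A *route* is a walk $(v_0,\dots,v_k)$ with $v_0\in A$ and $1\le k\le K$. It may repeat vertices. A route is *$s$-loop-free* if $v_i\ne v_j$ whenever $0<j-i\le s$. Two walks or vertex sets *meet* if they share a vertex. "Disjoint" always means vertex-disjoint.

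We use two classical facts.

- **Menger's theorem.** The maximum number of disjoint paths from $A$ to a set $T$ equals the minimum size of a vertex set that meets every such path.
- **Linked sets.** Call $T$ *linked* if there are $|T|$ disjoint paths from $A$ to $T$. The linked sets are the independent sets of a matroid (Perfect 1968; Pym 1969). The rank of $T$ is the maximum number of disjoint paths from $A$ to $T$.

## 3 Relaxing the Clearing Problem

In this section, we review the existing approaches and then define the relaxations that we study.

### Integer programming

The *cycle formulation* has one variable for each legal cycle and chain, and is solved by branch and price (Abraham, Blum, and Sandholm 2007). The *position-indexed chain-edge formulation* (PICEF) instead represents chains by a flow in $K$ layers (Dickerson et al. 2016). It has polynomial size, but its fractional solutions may use routes with arbitrary loops.

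### Approximation

Clearing is APX-hard even without chains (Biró, Manlove, and Rizzi 2009; see also Luo et al. 2016). Packing chains is polynomial for $K\le2$ and NP-hard for $K\ge3$ (Chang, Khare, and Shmoys 2026).

Treating cycles and chains as weighted sets gives ratio $O(K)$ for fixed $K$ (Berman 2000; Chan and Lau 2012), and the leading constant has recently been improved (Taziki and Zenklusen 2026). General set packing cannot give a sublinear ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Lee, Svensson, and Thiery 2024). Shortening the chains does not help this approach either. Cutting them to length $s$ loses a factor $K/s$, and packing the pieces loses a further factor of order $s$. For related questions on paths without prescribed starting points, see Guruswami and Lee (2015) and Gong et al. (2022).

### Preventing short loops

Let $a_{vc}$ be the number of visits of a route or cycle $c$ to vertex $v$. Define

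$$
Z_s=\max\Big\{\sum_c |c|\,x_c\ :\ \sum_c a_{vc}\,x_c\le1\ \text{ for all } v\in V,\quad x\ge0\Big\}. \tag{LP$_s$}
$$

Here $c$ ranges over legal cycles and $s$-loop-free routes. We call a feasible $x$ a *fractional packing*.

A route that repeats a vertex cannot receive value 1. The integer solutions are therefore exactly the matchings. The case $s=1$ is the relaxation of PICEF, and the case $s\ge K$ is that of the cycle formulation. Forbidding short loops in this way is a standard device in vehicle routing (Irnich and Villeneuve 2006).

The following example limits what it can achieve. It uses the same circling of flow that makes PICEF weaker than the cycle formulation.

**Counterexample 1.** *Let $\ell=\max(s,L)+1$ and $M=\lceil K/\ell\rceil$. Take one altruist with an edge into each of $M$ disjoint cycles of length $\ell$. None of these cycles is legal, so $\mathrm{OPT}\le\ell$. For each cycle, take the route of length $K$ that enters it and keeps circling. This route is $s$-loop-free and visits each vertex at most $M$ times. Giving each such route value $1/M$ shows that $Z_s\ge K$.*

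Our main result is that, for $s\le\sqrt K$, nothing is worse than this example by more than a constant factor.

**Theorem 1.** *For fixed $L$ and all $s\ge1$, any feasible solution of $\mathrm{LP}_s$ with value $Z$ can be rounded, deterministically and in polynomial time, to a matching of size $Z/O(K/s+\sqrt K)$. Hence the integrality gap of $\mathrm{LP}_s$ is $\Theta(K/s)$ for $1\le s\le\sqrt K$.*

The lower bound is Counterexample 1. We prove the upper bound in Section 5.

## 4 Pricing Without Short Loops

For pricing, it is convenient to forbid slightly more loops. Divide the positions $1,\dots,k$ of a route into consecutive *blocks* of $s$ positions, where the last block may be shorter. Call the route *block-simple* if no vertex occurs twice in one block or in two consecutive blocks.

Every legal chain is block-simple, and every block-simple route is $s$-loop-free. Let $\mathrm{LP}'_s$ be $\mathrm{LP}_s$ with its routes restricted to the block-simple ones. Its value lies between OPT and $Z_s$.

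**Theorem 2.** *For any edge weights and dual values, a block-simple route of maximum price can be found in time $2^{O(s)}\mathrm{poly}(n,K)$. For fixed $L$, an optimal solution of $\mathrm{LP}'_s$ can be found within the same bound.*

*Proof.* We use color coding (Alon, Yuster, and Zwick 1995). There is a family $\mathcal H$ of $2^{O(s)}\log n$ colorings $V\to\{1,\dots,2s\}$ such that every set of at most $2s$ vertices is colored injectively by some member. It can be built in time $2^{O(s)}\mathrm{poly}(n)$ (Naor, Schulman, and Srinivasan 1995).

We use one coloring for each pair of consecutive blocks. A *state* is a tuple $(i,v,g,X,h,Y)$. It records a position $i$, the vertex $v$ at that position, two colorings $g,h\in\mathcal H$, and two sets of colors. The set $X$ holds the $g$-colors seen since the previous block began. The set $Y$ holds the $h$-colors seen since the current block began.

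The initial states are $(0,a,g,\emptyset,h,\emptyset)$ with $a\in A$. A state $(i,u,g,X,h,Y)$ with $i<K$ may follow an edge $(u,v)$ as follows.

1. If $s$ divides $i$, replace $(g,X,h,Y)$ by $(h,Y,h',\emptyset)$ for any $h'\in\mathcal H$.
2. If $g(v)\notin X$ and $h(v)\notin Y$, move to $(i+1,v,g,X\cup\{g(v)\},h,Y\cup\{h(v)\})$.

Along any state path from an initial state, the entries of two consecutive blocks receive distinct colors under one coloring. So the path spells a block-simple route. Conversely, any block-simple route is spelled by choosing, for each pair of consecutive blocks, a coloring that is injective on them.

The state graph is acyclic and has size $2^{O(s)}\mathrm{poly}(n,K)$. Let $\delta_v$ be the dual value of vertex $v$. Give a transition along $(u,v)$ the value $w(u,v)-\delta_v$, and give an initial state at $a$ the value $-\delta_a$. Pricing is then a longest-path computation in an acyclic graph.

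To solve $\mathrm{LP}'_s$, replace its route variables by a flow that starts at the initial states and may stop anywhere. The total flow through the states at each vertex $v$ counts against the capacity of $v$. Keep the $O(n^L)$ cycle variables. Solve this explicit LP and decompose the flow into paths. □

**Theorem 3.** *For fixed $L$ and $1\le s\le\sqrt K$, the maximum-cardinality clearing problem has a deterministic $O(K/s)$-approximation that runs in time $2^{O(s)}\mathrm{poly}(n)$. It also has a polynomial-time $O(\sqrt K+K/\log n)$-approximation.*

*Proof.* Replace $K$ by $\min(K,n)$, which does not change OPT. Solve $\mathrm{LP}'_s$ by Theorem 2, and round the solution by Theorem 1. For the second statement, take $s=\lceil\log_2 n\rceil$. □

The same algorithm handles uncapped chains when edges fail with a common probability. Consider the model of Dickerson, Procaccia, and Sandholm (2013), in which each edge succeeds independently with probability $p\in(0,1)$. A chain executes up to its first failure, and a cycle executes only if all of its edges succeed.

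**Corollary 1.** *Let $\kappa=\lfloor1/(1-p)\rfloor$. For fixed $L$ and any chain cap, including none, the expected number of transplants has an $O(\sqrt\kappa)$-approximation in time $2^{O(\sqrt\kappa)}\mathrm{poly}(n)$.*

The proof is in Appendix A.

## 5 Rounding Routes to Chains

In this section, we prove Theorem 1. The key step converts routes of length about $s^2$ into proportionally many chains of length $s$.

**Theorem 4.** *Let $x$ be a fractional packing of $s$-loop-free routes, each of length at least $100s^2$, and let $N=\sum_c x_c$. One can find, deterministically and in polynomial time, at least $N/120000$ disjoint chains of length $s$.*

A typical block of such a route meets few other blocks. Network flow can also supply disjoint paths from the altruists to many blocks. The difficulty is that the path leading to a block may run through that very block and destroy it. We avoid this by sending the flow to one set of places, called *feeders*, and choosing afterwards which blocks to reach from them.

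*Proof.* Put $r=100s$ and cut every route after $rs$ edges. For each route $c=(v_0,\dots,v_{rs})$ with $x_c>0$ and each $b\in\{1,\dots,r\}$, create an *item* $i$ of *mass* $\lambda_i=x_c/r$. Its *prefix* is $W_i=(v_0,\dots,v_{bs})$. Its *block* consists of the last $s$ entries of $W_i$.

Write $\lambda(S)$ for the mass of a set $S$ of items. The total mass is $N$. The capacity constraints give two properties.

- **(P1)** The items whose prefixes contain a given vertex have mass at most 1.
- **(P2)** The items whose blocks meet a given set of at most $s$ vertices have mass at most $s/r=1/100$.

### Balancing conflicts

We first give each item a suffix $B_i$ of $W_i$, called its *body*. Define

$$\deg(i)=\lambda(\{j:B_j\text{ meets }B_i\}).$$

The procedure below is in the spirit of proposal algorithms for stable roommates (Irving 1985).

**Claim 1:** *The bodies can be chosen so that $\deg(i)\le3$ for every $i$, and $\deg(i)\ge1$ unless $B_i=W_i$.*

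**Proof:** Maintain two suffixes $B_i^-$ and $B_i^+$ of $W_i$, with $B_i^-$ no longer than $B_i^+$. Initially $B_i^-$ is empty and $B_i^+=W_i$. For a walk $X$, let

$$d^{\pm}(X)=\lambda(\{j:B_j^{\pm}\text{ meets }X\}).$$

By (P1), adding or removing one entry of $X$ changes $d^\pm(X)$ by at most 1. We keep two invariants for every $i$:

- $d^+(B_i^-)\le3$;
- either $d^-(B_i^+)\ge1$ or $B_i^+=W_i$.

Let $U$ be the set of items with $B_i^-\ne B_i^+$. For $i\in U$, we may lengthen $B_i^-$ by one entry if $d^+(B_i^-)\le2$. We may shorten $B_i^+$ by one entry if $d^-(B_i^+)\ge2$. These moves can only increase the function $d^-$ and decrease the function $d^+$, so they preserve both invariants.

Suppose that $U$ is nonempty and no move is available. Then $d^+(B_i^-)>2>d^-(B_i^+)$ for each $i\in U$. Using square brackets for indicators, we get

$$
0<\sum_{i\in U}\sum_j\lambda_i\lambda_j\Big([B_i^-\text{ meets }B_j^+]-[B_i^+\text{ meets }B_j^-]\Big).
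$$

The terms with $j\in U$ cancel when $i$ and $j$ are exchanged. Each term with $j\notin U$ is nonpositive, because $B_j^-=B_j^+$ and $B_i^-$ is contained in $B_i^+$. This is a contradiction.

So $U$ becomes empty after at most $\sum_i|W_i|$ moves, where $|W_i|$ counts entries. Set $B_i=B_i^-=B_i^+$. ■

In particular, every body is nonempty.

Suppose that the items with $B_i=W_i$ have mass at least $N/2$. Repeatedly select one of them and discard every item whose body meets its body. Each step discards mass at most 3, so we obtain at least $N/6$ disjoint prefixes. The first $s$ edges of each form a chain, and we are done.

From now on, assume that the items with $\deg(i)\ge1$ have mass at least $N/2$.

### Choosing feeders

The *head* $H_i$ of an item consists of the last $s$ entries of $B_i$, or all of $B_i$ if it is shorter. A head is contained in its item's block, so (P2) applies to heads.

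A walk or vertex set $F$ *serves* item $j$ if it meets $B_j$ but does not meet $H_j$. In that case $H_j$ has exactly $s$ entries. Let $\sigma(F)$ be the mass of the items served by $F$.

**Claim 2:** *One can choose $F_i\in\{H_i,B_i\}$ for each item so that $\sum_i\lambda_i\sigma(F_i)\ge N/5$.*

**Proof:** Call an ordered pair $(i,j)$ *good* if the two bodies meet and the two heads do not. By (P2),

$$\sum_{(i,j)\text{ good}}\lambda_i\lambda_j\ \ge\ \frac N2\Big(1-\frac1{100}\Big)\ \ge\ \frac{2N}5 .$$

Consider a good pair. If $H_j$ meets $B_i$, then $H_j$ serves $i$. Otherwise $B_i$ serves $j$. Hence

$$\sum_i\lambda_i\big(\sigma(H_i)+\sigma(B_i)\big)\ge 2N/5.$$

Let $F_i$ be whichever of $H_i$ and $B_i$ serves more mass. ■

Call $F_i$ the *feeder* of item $i$, and let $f_i$ be its first vertex. Note that $\sigma(F_i)\le\deg(i)\le3$. For a set $I$ of items, let $J(I)$ be the set of items served by the union of the feeders $F_i$, $i\in I$.

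**Claim 3:** *One can find a set $I$ of more than $N/300$ items such that their bodies are pairwise disjoint, the set $\{f_i:i\in I\}$ is linked, and $\lambda(J(I))\ge|I|/10$.*

**Proof:** Start with $I=\emptyset$. Suppose that $I$ has the three properties and $|I|\le N/300$. We show how to add an item.

Let $D$ be the set of items whose bodies meet the body of some member of $I$. Then $J(I)\subseteq D$ and $\lambda(D)\le3|I|$.

Let $T=\{f_i:i\in I\}$, and let $T^*$ be its closure in the matroid of linked sets. The set $T^*$ has rank $|I|$. By Menger's theorem, some $|I|$ vertices meet every path from $A$ to $T^*$. If $f_i\in T^*$, then $W_i$ contains such a path. By (P1), the items with $f_i\in T^*$ therefore have mass at most $|I|$.

Call item $i$ *eligible* if $i\notin D$ and $f_i\notin T^*$. Adding an eligible item keeps the bodies disjoint and the first vertices linked. The ineligible items have mass at most $4|I|$.

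Let $e_i$ be the mass of the items in $D$ whose bodies meet $B_i$. Counting in the other order gives

$$\sum_i\lambda_ie_i=\sum_{j\in D}\lambda_j\deg(j)\le9|I|.$$

When $i$ is added, every item outside $D$ that is served by $F_i$ joins $J(I)$. These items have mass at least $\sigma(F_i)-e_i$. An item leaves $J(I)$ only if its head meets $F_i$, and such items have mass at most $e_i$. So $\lambda(J(I))$ grows by at least $\sigma(F_i)-2e_i$. By Claim 2,

$$
\sum_{i\text{ eligible}}\lambda_i\big(\sigma(F_i)-2e_i\big)\ \ge\ \frac N5-12|I|-18|I|\ \ge\ \frac N{10}.
$$

The total mass is $N$, so some eligible item has $\sigma(F_i)-2e_i\ge1/10$. Add it to $I$. ■

### Reaching the bodies

Compute disjoint paths $Q_i$ from $A$ to $f_i$, for $i\in I$. Call $Q_i$ *long* if it has at least $s$ edges, and *short* otherwise. If at least $|I|/100$ of these paths are long, we return their first $s$ edges and are done. Assume otherwise.

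Remove two kinds of items from $J(I)$.

- Remove those whose bodies meet a body $B_i$ with $Q_i$ long. They have mass at most $3|I|/100$.
- Remove those whose heads meet a short path $Q_i$. A short path has at most $s$ vertices, so by (P2) they have mass at most $|I|/100$.

Mass at least $6|I|/100$ remains. Repeatedly select a remaining item $j$, together with an item $i(j)\in I$ whose feeder meets $B_j$. Then discard all items whose bodies meet $B_j$ or $B_{i(j)}$. Each step discards mass at most 6, so we select $m\ge|I|/100$ items.

The selected items have pairwise disjoint bodies, and the items $i(j)$ are distinct. Each path $Q_{i(j)}$ is short. Every selected head has $s$ entries and avoids all feeders of $I$ and all short paths.

For each selected $j$, follow $Q_{i(j)}$ and then $F_{i(j)}$ until reaching a vertex $z_j\in B_j$. The paths $Q_i$ are pairwise disjoint, and so are the feeders of $I$. Thus each vertex lies on at most two of these $m$ walks, and no set of fewer than $m/2$ vertices meets them all.

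By Menger's theorem, the union of the walks contains at least $m/2$ disjoint paths from $A$ to distinct vertices $z_j$. These paths avoid every selected head.

### Finishing the chains

We cannot simply follow $B_j$ from $z_j$ to its head, since a body may contain long loops and may cross the other paths. Instead we shorten the paths, as in linkage arguments going back to Pym (1969).

**Claim 4:** *Let $B_1,\dots,B_q$ be pairwise disjoint subwalks of $s$-loop-free routes, each with more than $s$ entries. Let $R_1,\dots,R_q$ be disjoint paths from $A$, where $R_j$ ends on $B_j$. Suppose that no path meets the last $s$ entries of any $B_j$. Then one can find at least $q/2$ disjoint chains of length $s$.*

**Proof:** Let $X$ be the union of the current paths. Call $B_j$ *active* if it meets $X$. Its *launch vertex* is then its last entry that belongs to $X$.

While some launch vertex is not the last vertex of its path, cut that path just after it. The set $X$ only shrinks, so this process ends.

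At the end, every active walk has its launch vertex at the end of a path, and different walks give different paths. Extend each such path by the next $s$ entries of its walk. These entries exist because the last $s$ entries avoid $X$. They lie outside $X$ by the definition of a launch vertex. They are distinct because the route is $s$-loop-free. Extensions along different walks are disjoint. Truncating to $s$ edges, we get one chain for each active walk.

It remains to count the active walks. If $R_j$ was never cut, then $B_j$ is active.

Now consider a path that was cut. Its last cut was at the launch vertex of some walk. That vertex is still in $X$, and $X$ has only shrunk, so it is still the launch vertex of that walk. Different cut paths therefore give different active walks.

At least half of the paths were cut, or at least half were not. Either way, at least $q/2$ walks are active. ■

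Claim 4 gives at least $m/4\ge|I|/400>N/120000$ disjoint chains of length $s$. Every step uses only greedy selection, the moves of Claim 1, or maximum flow, so the procedure runs in polynomial time. □

### Combining the lengths

*Proof of Theorem 1.* We split the given solution into classes and round each class separately. Let ALG be the size of the largest matching obtained.

*Cycles.* Repeatedly select a longest remaining cycle $c$ in the support, and discard all cycles that meet it. The discarded cycles have total $x$-value at most $L$, and each has length at most $|c|$. So cycles contribute at most $L\cdot\mathrm{ALG}$ to $Z$.

*Routes of length below 100.* Their first edges form a fractional bipartite matching between altruists and pairs. An integral matching of at least the same size exists, and its edges are chains. So these routes contribute at most $100\cdot\mathrm{ALG}$.

*Longer routes.* For $j\ge0$, class $j$ contains the routes with $100\cdot4^j\le|c|<400\cdot4^j$. Let $N_j$ be their total $x$-value, and put $t_j=\min(2^j,s)$ and $C=120000$. These routes are $t_j$-loop-free and have length at least $100t_j^2$. Theorem 4 gives $\mathrm{ALG}\ge N_jt_j/C$. Hence class $j$ contributes at most

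$$400\cdot4^jN_j\ \le\ 400\,C\,\big(2^j+4^j/s\big)\,\mathrm{ALG}.$$

Only classes with $100\cdot4^j\le K$ occur. Summing the geometric series gives

$$Z\le\Big(L+100+C\big(80\sqrt K+6K/s\big)\Big)\mathrm{ALG}. \qquad\square$$

## 6 Limits on Fast Clearing

Counterexample 1 concerns one family of relaxations. We now show that, under ETH, no other deterministic method has a substantially better trade-off. We also show that the gap bound needs a restriction on the weights.

### Running time

In the *two-paths problem*, we are given a digraph $\Gamma$ on $\nu$ vertices and distinct terminals $a_1,b_1,a_2,b_2$. The question is whether there are disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$.

Fortune, Hopcroft, and Wyllie (1980) reduce 3-SAT to this problem with $\nu$ linear in the length of the formula. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), ETH therefore rules out an algorithm with running time $2^{o(\nu)}$. The tree construction below is that of Björklund, Husfeldt, and Khanna (2004), with paths at the leaves and a depth chosen to fit the chain cap.

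**Theorem 5.** *Assume ETH. Fix $L$, an integer $d\ge2$, and a constant $\gamma\ge1$. No deterministic algorithm attains ratio $\gamma K/s$ in time $2^{o(s/\log s)}\mathrm{poly}(n)$ on all instances with $K=s^d$. This holds even with a single altruist.*

*Proof.* Take a two-paths instance and replace each vertex by a directed path on $L+1$ vertices. Edges enter this path at its first vertex and leave at its last. The terminals $a_1,a_2$ become the first vertices of their paths, and $b_1,b_2$ become the last vertices of theirs. The answer is unchanged. Call the result $\Gamma$, and let $\nu$ be its number of vertices.

We define graphs $T_j$, each with an entry and an exit. Let $T_0$ be a directed path on $\nu$ vertices. To build $T_j$, take a copy of $\Gamma$ and two copies $T',T''$ of $T_{j-1}$, and add three edges:

- from $b_1$ to the entry of $T'$;
- from the exit of $T'$ to the entry of $T''$;
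- from the exit of $T''$ to $a_2$.

The entry of $T_j$ is $a_1$, and its exit is $b_2$. Every cycle traverses one of the replacement paths, so no cycle is legal.

If $\Gamma$ is a yes-instance, then by induction $T_j$ has a path from entry to exit with at least $2^j\nu$ vertices.

Suppose that $\Gamma$ is a no-instance. A path from the entry to the exit of $T_j$ cannot leave the top copy of $\Gamma$. Otherwise it would leave at $b_1$ and return at $a_2$, and so contain the two forbidden paths. Hence every such path has at most $\nu$ vertices, and this also holds for $T_0$.

Now consider any path that starts at the entry of $T_j$. It uses at most $\nu$ vertices of the top copy of $\Gamma$. It uses at most $\nu$ vertices in each of $T'$ and $T''$ that it passes through, and it ends in at most one of them. By induction, it has at most $(2j+1)\nu$ vertices.

Choose $s=\Theta(\nu\log\nu)$ so that $s/\gamma>(2j+1)\nu$, where $j=\lceil d\log_2s\rceil$. Set $K=s^d$, and add an altruist with an edge to the entry of $T_j$. The instance has size polynomial in $\nu$.

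In the yes-case $\mathrm{OPT}=K$, so the algorithm returns at least $s/\gamma$ transplants. In the no-case $\mathrm{OPT}<s/\gamma$. Since $s/\log s=O(\nu)$, this decides the two-paths instance in time $2^{o(\nu)}$. □

### Edge weights

If all weights lie in $[1,\Delta]$, our guarantees hold with an extra factor $\Delta$. For arbitrary weights, even forbidding every loop leaves a linear gap. The example uses the triangular grid familiar from integral multiflows (Garg, Vazirani, and Yannakakis 1997). Baier et al. (2010) give related gaps for length-bounded flows.

**Counterexample 2.** *Take cells $(i,j)$ for $1\le j\le i\le m$, with edges to $(i,j+1)$ and $(i+1,j)$ when those cells exist. Join altruist $a_i$ to $(i,1)$ by a path of $i$ edges. Join $(m,j)$ to a sink $t_j$ by a path of $m-j+1$ edges. The graph is acyclic, and every path from an altruist to a sink has $2m$ edges.*

*Subdivide each edge once, except for the edges entering a diagonal cell $(i,i)$. Give weight 1 to the edges entering sinks and weight 0 to all others. Set $K=4m-1$. A path to a sink now obeys the cap exactly when it visits the diagonal.*

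*For each $i$, take the chain that follows row $i$ to the diagonal and then column $i$ to its sink. Each vertex lies on at most two of these chains, so the LP value is at least $m/2$.*

*Now take two chains of positive weight that visit $(u,u)$ and $(v,v)$, with $u<v$. The first continues from $(u,u)$ to the bottom row. The second reaches $(v,v)$ from the first column. By planarity they meet. The optimal weight is therefore 1, and the gap exceeds $K/8$ for every $s$.*

## 7 Conclusions & Future Research

For maximum-cardinality clearing with a fixed cycle cap, forbidding loops of at most $s\le\sqrt K$ edges gives integrality gap $\Theta(K/s)$. The resulting approximation takes time $2^{O(s)}\mathrm{poly}(n)$. Under ETH, when $K$ is a fixed power of $s$, this exponent is optimal up to a logarithmic factor.

The results are asymptotic. The constant in Theorem 1 is about $10^7$, so it gives no useful guarantee at the caps used today, and we have run no experiments. The pricing method of Theorem 2 has no such constant and is correct for arbitrary weights. It would be worth testing inside an exact solver.

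We have not determined the trade-off for ratios below $\sqrt K$. Our rounding stops there because typical blocks of length $s>\sqrt K$ can conflict with many other blocks. Removing the logarithm from Theorem 5 also remains open, as does extending Corollary 1 to edges with different weights and success probabilities.

## A Extra Proofs

*Proof of Corollary 1.* A chain of length $k$ has expected value $u(k)=\sum_{i=1}^kp^i$. We have $u(k)\le pk$ and $u(k)\le p/(1-p)\le2p\kappa$. Hence

$$u(k)\le2p\min(k,\kappa).$$

Also $\kappa-1\le p/(1-p)$ and $\ln(1/p)\le(1-p)/p$, so $p^{\kappa-1}\ge1/e$. It follows that

$$u(k)\ge pk/e\qquad\text{for }k\le\kappa.$$

Let $K'=\min(K,\kappa)$. Run the algorithm of Theorem 3 without cycle variables, with cap $K'$ and $s=\lfloor\sqrt{K'}\rfloor$. By the two inequalities, its chains have expected value within a factor $O(\sqrt\kappa)$ of the best matching that uses only chains.

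Separately, select disjoint legal cycles greedily in decreasing order of expected value. A selected cycle meets at most $L$ cycles of any matching. So the result is within a factor $L$ of the best matching that uses only cycles.

An optimal matching obtains at least half of its expected value from chains or at least half from cycles. Return the better of the two solutions. □
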